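# On Recoding Ordered Treatments When There Are Intensive Margin Compliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recoding an ordered treatment as an indicator for *any* exposure is justified when a binary instrument has extensive margin compliers only (EMCO). EMCO implies testable inequalities, but these can hold when it is false. We ask when the inequalities are enough. Under the LATE assumptions, if they hold and individual dose-response curves satisfy single crossing, the recoded estimand averages effects relative to no treatment over mutually exclusive groups of compliers, with the same weights as under EMCO. For continuous curves on an interval of doses, single crossing is the weakest restriction on the set of curves that gives this guarantee. We also find the exact restrictions needed to rely on the treatment distribution alone, and to recover complier means and a two-factor selection model.

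---

Instrumental variables studies of schooling, incarceration, and health insurance often report the effect of any treatment even though treatment comes in doses. Angrist and Imbens (1995) showed that this estimand is inflated when the instrument also moves people from some treatment to more. Rose and Shem-Tov (2024) study the assumption that rules such moves out, which they call extensive margin compliers only (EMCO). In the Local Average Treatment Effect (LATE) framework, EMCO makes the recoded estimand an average of the effects of each dose relative to none, with identified weights.

EMCO has testable implications: the instrument cannot lower the probability of any combination of an outcome and a positive dose. As Rose and Shem-Tov stress, these inequalities are only necessary. People who leave a dose for a higher one go undetected whenever others with the same outcomes arrive to replace them. A researcher who finds that the inequalities hold must therefore still defend EMCO on institutional grounds.

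This paper asks when the inequalities deliver the *conclusions* of EMCO even though EMCO is false. Some restriction on outcomes is needed. Without one, the inequalities can hold, every dose can benefit every individual, and the recoded estimand can still be negative.

The answer is single crossing: if one individual has a higher outcome than another without treatment, and the second catches up at some dose, the first does not regain the lead at a higher dose. Under the LATE assumptions, single crossing and the inequalities imply that the recoded estimand averages the effects of each dose relative to none over mutually exclusive groups of compliers. The weights, and the bounds on each group's effect, are those derived under EMCO. No limit on intensive margin compliance is imposed. For a binary outcome, single crossing holds whenever each individual's outcome is monotone in the dose, in a direction that may vary across individuals.

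When doses range over an interval and curves are continuous, a set of curves has this guarantee if and only if it satisfies single crossing. We give two further characterizations, which hold for both discrete and continuous doses. Checking the treatment distribution alone is enough exactly when the gap between any two curves is monotone. Complier means and the two-factor selection model remain valid exactly when curves that start apart never separate after meeting. Finally, if single crossing holds from every starting dose, the estimand can be repaired when the inequalities fail. Replacing the first stage with a total variation distance yields an average effect of increases in dose.

In related work, Marshall (2016) and Andresen and Huber (2021) justify binarizing a treatment by assuming that moves away from the threshold have no effect or do not occur. We allow them to occur and to matter. The closest idea is due to de Chaisemartin (2017), who cancels defiers against comparable compliers when treatment is binary and interprets the Wald estimand as an effect for the compliers who remain. Dahl, Huber, and Mellace (2023) use the positive and negative parts of density differences for a related purpose. With an ordered treatment, cancellation leaves one person's untreated outcome paired with another person's treated outcome. Our contribution is to determine when such a pair still represents a causal effect. Kwon and Roth (2024) and Miranda (2026) derive sharp tests of restrictions on compliance, and Goff (2024) characterizes what such restrictions identify when outcomes are unrestricted. Vohra and Goldin (2024) and Angrist, Santos, and Tecchio (2025) use a single instrument to study other parameters.

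## 1 Setting and notation

Let $Z_i\in\{0,1\}$ be the instrument. The dose set $\mathcal D$ is either the grid $\{0,1,\dots,\bar D\}$ or the interval $[0,\bar D]$. Individual $i$ has potential treatments $D_i(z)$ and a dose-response curve $Y_i(\cdot)$. Curves are continuous on $\mathcal D$, which is no restriction on the grid, and $\mathbb E[\sup_d|Y_i(d)|]<\infty$. We observe $Z_i$, $D_i=D_i(Z_i)$, and $Y_i=Y_i(D_i)$. An individual's *type* is $\theta_i=(Y_i(\cdot),D_i(0),D_i(1))$, and a *population* is a distribution of types.

**Assumption 1 (LATE framework).**

(i) $\phi\equiv\Pr(D_i>0\mid Z_i=1)-\Pr(D_i>0\mid Z_i=0)>0$.

(ii) $\theta_i$ is independent of $Z_i$.

(iii) $D_i(1)\ge D_i(0)$.

Compliers have $D_i(1)>D_i(0)$. EMCO says that they all have $D_i(0)=0$. We do not assume it. The reduced form and the recoded estimand are

$$\rho=\mathbb E[Y_i\mid Z_i=1]-\mathbb E[Y_i\mid Z_i=0],\qquad \beta_{recoded}=\rho/\phi .$$

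Let $P_z$ be the distribution of $(D_i,Y_i)$ given $Z_i=z$. Write $\mu=P_1-P_0$, with positive and negative parts $\mu^+$ and $\mu^-$. Monotonicity makes $\mu$ non-positive on $\{d=0\}$. The additional restriction that EMCO places on the data (Rose and Shem-Tov, Proposition 7) is the following.

**Assumption 2 (EMCO inequalities).** $\mu(C)\ge 0$ for every Borel set $C\subseteq\{(d,y):d>0\}$.

We call the weaker version in which $C$ involves only the dose (their Proposition 6) the *dose inequalities*. Under either version, the dose marginal of $\mu/\phi$ on $\{d>0\}$ is a probability distribution $\omega$. On the grid,

$$\omega_d=\frac{\Pr(D_i=d\mid Z_i=1)-\Pr(D_i=d\mid Z_i=0)}{\phi}.$$

Under Assumption 2, $\mu^-$ lives on $\{d=0\}$, $\mu^+$ lives on $\{d>0\}$, and both have mass $\phi$. Let $F_0$ be the outcome distribution under $\mu^-/\phi$. Let $G=\mu^+/\phi$, and let $Y_d^d$ be the mean outcome given dose $d$ under $G$. If EMCO holds, $F_0$ and $G$ describe compliers without and with treatment.

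Assumptions 1 and 2 alone do not make $\beta_{recoded}$ an average of effects relative to no treatment. Table 1 shows three populations, each with two equally common types. All three generate the same data, which satisfy Assumption 2 with $\omega_2=1$ and $\beta_{recoded}=-2$.

**Table 1: Three populations that generate the same data**

| Population | $D(0)\to D(1)$ | $(Y(0),Y(1),Y(2))$ | $Y(2)-Y(0)$ |
|---|---|---|---|
| I | $0\to2$ | $(3,2,1)$ | $-2$ |
| | $1\to1$ | $(4,4,4)$ | $0$ |
| II | $0\to1$ | $(3,4,4)$ | $1$ |
| | $1\to2$ | $(0,4,1)$ | $1$ |
| III | $0\to1$ | $(3,4,5)$ | $2$ |
| | $1\to2$ | $(7,4,1)$ | $-6$ |

Population I satisfies EMCO. In II, every dose benefits everyone, so the estimand has the wrong sign. In III, EMCO fails in the same way as in II, yet the estimand is the average effect of two doses relative to none.

Familiar shape restrictions do not solve the problem. Let $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$. Take $\bar D$ equally common types, where type $j$ moves from dose $j-1$ to dose $j$ and has the curve

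$$Y(d)=H_{j-1}+\frac{\min(d,j)-j+1}{j}.$$

All curves are non-decreasing and concave, no effect exceeds one, and Assumption 2 holds. But $\beta_{recoded}=H_{\bar D}$, which is about 3.8 when $\bar D=24$.

## 2 Advantages of single crossing: Average effects and bounds

In Population II, the first type starts ahead, is caught at dose one, and leads again at dose two. We rule out this pattern.

**Assumption 3 (Single crossing).** Compliers' curves lie in a set $\mathcal R$ such that, for all $f,g\in\mathcal R$ and doses $0<d<d'$,

$$f(0)>g(0)\ \text{ and }\ f(d)\le g(d)\quad\Longrightarrow\quad f(d')\le g(d').$$

The condition is ordinal and places no restriction on how compliers' choices depend on their curves. It holds in each of the following cases, the last three of which are stated for the grid.

1. *Random coefficients:* $Y_i(d)=a_i+b_i h(d)$ with $h$ monotone. The gap between two curves is then monotone.
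2. *Rank invariance,* as in Chernozhukov and Hansen (2005): $Y_i(d)=q_d(U_i)$ with each $q_d$ strictly increasing.
3. *Accumulation:* $Y_i(d+1)=\Phi_d(Y_i(d),b_i)$, with $\Phi_d$ strictly increasing in the current stock and non-decreasing in ability $b_i$. Only a more able individual can catch up, and she does not fall behind again.
4. *No intensive margin effects:* $Y_i(d)$ is the same for all $d>0$.
5. *A binary outcome that is monotone in the dose for each individual,* in either direction. If $f(0)=1$ and $g(0)=0$, then $f-g$ is non-increasing.

An *assignment* is a dose $T_i\in\mathcal D$ determined by $\theta_i$ and an independent uniform draw. It places individual $i$ in the group for dose $T_i$, or in no group if $T_i=0$. Groups are therefore mutually exclusive subpopulations, in the spirit of Poirier and Słoczyński (2024). Under EMCO, the natural assignment gives each complier $T_i=D_i(1)$.

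**Proposition 1.** *If Assumptions 1–3 hold, there is an assignment, with $T_i>0$ only for compliers, such that:*

*(i) $\Pr(T_i>0)=\phi$, and $T_i$ has distribution $\omega$ given $T_i>0$.*

*(ii) $\beta_{recoded}=\mathbb E[Y_i(T_i)-Y_i(0)\mid T_i>0]$.*

*(iii) Given $T_i>0$, there are random variables $A_i$ and $B_i$ with $A_i\sim F_0$, $(T_i,B_i)\sim G$, and*

$$\mathbb E[Y_i(T_i)-Y_i(0)\mid A_i,T_i,B_i]=B_i-A_i .$$

On the grid, parts (i) and (ii) give the decomposition obtained under EMCO:

$$\beta_{recoded}=\sum_{d:\,\omega_d>0}\omega_d\,\mathbb E[Y_i(d)-Y_i(0)\mid T_i=d].$$

By part (iii), the effect for group $d$ is $Y_d^d-Y_d^0$, where $Y_d^0=\mathbb E[A_i\mid T_i=d]$. The $Y_d^0$ lie in the convex hull of the outcome's support, and $\sum_d\omega_dY_d^0$ is the mean of $F_0$. These are the constraints of Rose and Shem-Tov's linear program, so their bounds cover the groups' effects. So do the tighter bounds that use all of $F_0$.

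To see why the result holds, note that Assumption 2 lets us match each complier who leaves a positive dose with one who arrives there with the same outcome. Following these matches arranges all compliers into chains, which we call *relays*. A relay starts at dose zero with some outcome $A$ and ends at some dose $T$ with some outcome $B$. Its members' contributions to the reduced form sum to $B-A$.

No member need have the effect $B-A$. Single crossing, however, guarantees a member with $Y(0)\le A$ and $Y(T)\ge B$, and a member with $Y(0)\ge A$ and $Y(T)\le B$. A lottery between the two selects one individual whose expected effect of dose $T$ is exactly $B-A$.

The argument tolerates some exceptions. Suppose outcomes lie in $[0,1]$ and single crossing holds after removing a share $\eta$ of the population. The affected relays have mass at most $\eta$, and selecting any member of one errs by at most two. Thus (i) still holds, and (ii) holds up to an error of $2\eta/\phi$.

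Something is lost relative to EMCO. The groups can depend on the outcome and its scale, and $T_i$ can exceed the dose that $i$ actually takes. In particular, $\beta_{recoded}$ need not be the effect experienced by extensive margin compliers, which is $+1$ in Population III.

We next ask whether a weaker restriction would do. Say that a set of inequalities *justifies recoding on* $\mathcal R$ if every population that has curves in $\mathcal R$ and satisfies Assumption 1 and those inequalities admits an assignment satisfying (i) and (ii).

**Proposition 2.** *Let $\mathcal R$ be any set of continuous curves.*

*(i) If $\mathcal D=[0,\bar D]$, the EMCO inequalities justify recoding on $\mathcal R$ if and only if $\mathcal R$ satisfies single crossing.*

*(ii) On either dose set, the dose inequalities justify recoding on $\mathcal R$ if and only if $f-g$ is monotone for all $f,g\in\mathcal R$.*

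*In each case, if the condition fails, there is a two-type population satisfying Assumption 1 and the inequalities in which $\omega$ is concentrated on one dose $d'$ and $\beta_{recoded}>Y_i(d')-Y_i(0)$ for every individual.*

On the grid, the counterexample for part (i) applies whenever single crossing fails with a tie, $f(d)=g(d)$. Curves on a grid can also jump over one another without meeting, and we do not claim necessity in that case.

The two parts show what is gained by using outcomes in the test. A researcher who checks only the treatment distribution needs increasing differences, a cardinal condition. One who checks the joint distribution needs only single crossing, its ordinal counterpart (compare Milgrom and Shannon, 1994).

### 2.1 Rescaling the estimand when the inequalities fail

Let $v=\sup_C\mu(C)$ be the total variation distance between $P_1$ and $P_0$. Let $\varepsilon=\mu^-(\{d>0\})$ be the total violation of Assumption 2. Then $v=\phi+\varepsilon$. Say that single crossing holds *from every dose* if Assumption 3 also holds with dose $0$ replaced by any dose below $d$. All five examples above have this property.

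**Proposition 3.** *Suppose Assumption 1 holds.*

*(i) If single crossing holds from every dose, there is a group of compliers of mass $v$, with doses $S_i<T_i$ for its members, such that*

$$\frac{\rho}{v}=\frac{\beta_{recoded}}{1+\varepsilon/\phi}=\mathbb E[Y_i(T_i)-Y_i(S_i)\mid i\text{ is in the group}].$$

*The distributions of $S_i$ and $T_i$ in the group are the dose marginals of $\mu^-/v$ and $\mu^+/v$.*

*(ii) On the grid, fix the distribution of $(U_i,D_i(0),D_i(1))$ with $U_i\in[0,1]$, and let $Y_i(d)=q_d(U_i)$ with each $q_d$ continuous and strictly increasing. Then $v$ does not depend on the $q_d$. For every $\eta>0$, they can be chosen so that $\rho>v-\eta$ while $|Y_i(t)-Y_i(s)|\le1$ for all $i$, $s$, and $t$.*

By part (i), recoding inflates an average effect by the identified factor $1+\varepsilon/\phi$. By part (ii), no denominator below $v$ works for all choices of the $q_d$. Even under rank invariance, any failure of Assumption 2 allows the recoded estimand to exceed every individual effect.

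## 3 Implications for choice behavior

With a binary instrument, Assumptions 2 and 3 are compatible with any monotone model of choice that fits the first stage. On the grid, a distribution of $(D_i(0),D_i(1))$ with the observed marginals is consistent with the data and a valid instrument exactly when, for each $d$, $\Pr(D_i(0)=D_i(1)=d)$ is at most the integral of the smaller of the two arms' outcome sub-densities at $d$ (Miranda, 2026, Theorem 3.1; see also Kwon and Roth, 2024). Under Assumptions 1 and 2 this integral is $\min_z\Pr(D_i=d\mid Z_i=z)$, so the condition always holds.

The data involve at most two points on each individual's curve. We can therefore replace each curve by a line through those points, provided counterfactual outcomes are not confined to a given range. For a binary outcome we can use a monotone binary curve instead. Either choice satisfies single crossing. Proposition 1 thus covers single-index choice models, which Rose and Shem-Tov show are incompatible with EMCO outside special cases.

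### 3.1 Complier means and marginal treatment effect analysis

EMCO identifies outcome levels as well as effects, and it is equivalent to a two-factor hurdle model. We now ask when these conclusions also follow from the inequalities.

Let $Z_i\in\{0,\dots,K\}$, and include all potential treatments in the type. *Hurdle choices* take the form

$$\tilde D_i(z)=L_i\,1(z\ge E_i),$$

where $E_i\in\{0,\dots,K+1\}$ governs entry and $L_i>0$ is the dose taken after entry. We take $(E_i,L_i)$ to be determined by the individual's type and an independent draw. Everyone keeps her true curve.

Say that $\mathcal R$ has *no splitting* if, for all $f,g\in\mathcal R$ and doses $0<d<d'$,

$$f(0)\ne g(0)\ \text{ and }\ f(d)=g(d)\quad\Longrightarrow\quad f(d')=g(d').$$

Call a population *admissible* if its curves lie in $\mathcal R$ and Assumptions 1 and 2 hold for every adjacent pair of instrument values.

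**Proposition 4.** *On either dose set, the following are equivalent:*

*(a) $\mathcal R$ has no splitting.*

*(b) For every $K$ and every admissible population, there are hurdle choices such that $(\tilde D_i(z),Y_i(\tilde D_i(z)))\sim P_z$ for all $z$.*

*(c) For $K=1$, every admissible population has an assignment that satisfies Proposition 1(i), for which $\mathbb E[Y_i(0)\mid T_i>0]$ is the mean of $F_0$ and $\mathbb E[Y_i(T_i)\mid T_i=d]=Y_d^d$ for $\omega$-almost every $d$.*

*If (a) fails, there is an admissible population with $K=2$ for which no hurdle choices reproduce both the distribution of $D_i$ given $Z_i$ and $\mathbb E[Y_i\mid Z_i]$.*

Part (b) says more than that some hurdle model fits the data. One fits with the *true* distribution of curves. Under no splitting, marginal treatment effects computed from the hurdle model therefore describe a partition of the actual population, even though the model misdescribes its choices.

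No splitting holds under rank invariance, in the absence of intensive margin effects, and for a binary outcome that is monotone in a common direction. It fails for two distinct lines that cross at an interior dose. Proposition 1 then still applies to each comparison of adjacent instrument values. But the groups need not have the outcome levels computed under EMCO, and groups from different comparisons may have to overlap.

## 4 Illustration: The effects of health insurance

Rose and Shem-Tov argue for EMCO in the Oregon Health Insurance Experiment from its eligibility rules, while noting that some subjects might have obtained Medicaid by other routes. We do not reanalyze the data. We ask what their estimates mean if the lottery lengthened some subjects' coverage.

Consider first a binary outcome such as any hospital admission, and suppose Assumptions 1 and 2 hold for it. If each subject's outcome is monotone in months of coverage, Proposition 1 preserves the interpretation of the "any Medicaid" estimate. Coverage may cause admissions for some subjects and prevent them for others. If the direction is common, Proposition 4 preserves the complier means as well.

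For their health and utilization indices, with estimated effects of 0.180 and 0.108, single crossing is a substantive assumption. One finding does not need it. They estimate that compliers covered the longest have the worst treated health. By Lemma 1 in the Appendix, Assumptions 1 and 2 alone make $Y_d^d$ the treated mean of an actual group with $D_i(1)=d$, namely the last members of the relays ending at $d$. Restrictions on curves enter only when these means are compared with the untreated mean, which belongs to the relays' first members.

## 5 Conclusion

The inequalities implied by EMCO do not in general establish that intensive margin compliers are absent. Under the LATE assumptions and single crossing, they do establish that the recoded estimand is an average of effects relative to no treatment, with the weights and bounds that EMCO would give.

Our results concern population inequalities for the outcome being studied. Failing to reject them is weaker than knowing that they hold, especially when a continuous outcome is tested in bins. The case for recoding is strongest with discrete doses and a binary outcome. There the inequalities are finite in number, and it is enough that each individual's outcome move in one direction as the dose rises.

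## Appendix A: Proofs

### A.1 Two lemmas

The first lemma is the decomposition of an acyclic flow into paths (Ford and Fulkerson, 1962). We prove the version for general measures that we need. Types lie in a Polish space, so conditional distributions exist.

Let $Q$ be the distribution of types restricted to compliers, without normalization. Define the *state* $s_z(\theta)$ to be either the pair $(D(z),Y(D(z)))$ or the dose $D(z)$ alone. Let $O$ and $I$ be the images of $Q$ under $s_0$ and $s_1$, and put $m=I-O$. Non-compliers contribute equally to $P_0$ and $P_1$. Hence $m$ equals $\mu$ for the first choice of state and the dose marginal of $\mu$ for the second.

**Lemma 1.** *Under Assumption 1, there is a finite measure $\Pi$ on finite sequences $(\theta_1,\dots,\theta_n)$ of complier types, called relays, such that:*

*(a) $\int\sum_{j=1}^n 1(\theta_j\in\cdot)\,d\Pi=Q$.*

*(b) $s_1(\theta_j)=s_0(\theta_{j+1})$ for $j<n$, $\Pi$-almost everywhere.*

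*(c) The images of $\Pi$ under $s_0(\theta_1)$ and $s_1(\theta_n)$ are $m^-$ and $m^+$.*

*Proof.* Minimality of the Jordan decomposition gives $M\equiv O-m^-=I-m^+\ge0$. Let $c=dM/dI\in[0,1]$. Let $\kappa(s,\cdot)$ be the conditional distribution of $\theta$ given $s_0(\theta)=s$ under $Q$.

Start a relay according to $Q_1=\int\kappa(s,\cdot)\,m^-(ds)$. Given $\theta_j$, put $s=s_1(\theta_j)$. Stop with probability $1-c(s)$, and otherwise draw $\theta_{j+1}$ from $\kappa(s,\cdot)$. The measure of $j$th members is then $Q_j=W^{j-1}Q_1$, where

$$W\nu=\int c(s_1(\theta))\,\kappa(s_1(\theta),\cdot)\,\nu(d\theta).$$

We have $WQ=\int\kappa(s,\cdot)\,M(ds)=Q-Q_1$. Iterating gives $Q=Q_1+\dots+Q_n+W^nQ$, so $\sum_jQ_j\le Q$. In particular the mass of $Q_n$ tends to zero, and almost every relay stops.

For $O$-almost every $s$, the kernel $\kappa(s,\cdot)$ is concentrated on $\{s_0=s\}$. The states at which it is used are distributed according to measures bounded by $m^-\le O$ or by $cI=M\le O$. This gives (b) and the first half of (c).

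Let $N=Q-\sum_jQ_j\ge 0$, and let $N_z$ be its image under $s_z$. Then

$$WN=(Q-Q_1)-\sum_{j\ge2}Q_j=N.$$

Taking images under $s_0$ gives $N_0=cN_1\le N_1$. The two measures have the same mass, so $N_0=N_1$. Therefore $\int(D(1)-D(0))\,dN=0$. The integrand is strictly positive for compliers, so $N=0$, which is (a).

By (a), the final state has measure $(1-c)I=I-M=m^+$, which completes (c). ∎

Write $f_j$ for the curve of the $j$th member of a relay. By (b), there are doses $d_0<\dots<d_n$ such that member $j$ moves from $d_{j-1}$ to $d_j$. If the state includes the outcome, then also $f_j(d_j)=f_{j+1}(d_j)$ for $j<n$.

**Lemma 2.** *Suppose $d_0<\dots<d_n$, $f_j(d_j)=f_{j+1}(d_j)$ for $j<n$, and $f_1,\dots,f_n$ satisfy single crossing from dose $d_0$. Let $A=f_1(d_0)$ and $B=f_n(d_n)$. Then there are $h^+,h^-\in\{f_1,\dots,f_n\}$ with*

$$h^+(d_0)\le A,\quad h^+(d_n)\ge B,\qquad h^-(d_0)\ge A,\quad h^-(d_n)\le B .$$

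*Proof.* For $n=1$, take $f_1$ for both. For $n\ge2$, let $h^+$ and $h^-$ be the curves given by induction for the first $n-1$ members. Since $f_{n-1}(d_{n-1})=f_n(d_{n-1})$,

$$h^-(d_{n-1})\le f_n(d_{n-1})\le h^+(d_{n-1}).$$

If $f_n(d_0)\le A$, replace $h^+$ by $f_n$. Otherwise $f_n(d_0)>A\ge h^+(d_0)$, and single crossing gives $B=f_n(d_n)\le h^+(d_n)$.

If $f_n(d_0)\ge A$, replace $h^-$ by $f_n$. Otherwise $h^-(d_0)\ge A>f_n(d_0)$, and single crossing gives $h^-(d_n)\le f_n(d_n)=B$. ∎

### A.2 Proofs of Propositions 1 and 3(i)

Apply Lemma 1 with the outcome included in the state. Label each relay by

$$(S,A,T,B)=(d_0,\,f_1(d_0),\,d_n,\,f_n(d_n)).$$

Under $\Pi$, the pairs $(S,A)$ and $(T,B)$ have measures $\mu^-$ and $\mu^+$. Thus $\Pi$ has mass $v$, and

$$\int(B-A)\,d\Pi=\int y\,d\mu=\rho. \tag{1}$$

Under Assumption 2, $S=0$ for almost every relay, so Assumption 3 allows us to apply Lemma 2. Under the hypothesis of Proposition 3(i), Lemma 2 applies for any $S$.

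Let $e^+$ and $e^-$ be the largest and smallest values of $f_j(T)-f_j(S)$ in the relay. Lemma 2 gives $e^-\le B-A\le e^+$. Select the first member attaining $e^+$ with probability $(B-A-e^-)/(e^+-e^-)$, read as one if $e^+=e^-$. Otherwise select the first member attaining $e^-$. Given the relay, the selected member's expected value of $Y(T)-Y(S)$ is $B-A$.

Let $\Gamma$ be the resulting joint measure of the selected type and the label. By Lemma 1(a), its type marginal is at most $Q$. That marginal therefore has a density $w\le1$ with respect to the population, with $w=0$ for non-compliers.

Include individual $i$ in the group with probability $w(\theta_i)$. If she is included, draw $(S_i,A_i,T_i,B_i)$ from the conditional distribution of the label given $\theta_i$ under $\Gamma$. Otherwise set $T_i=0$. One uniform draw suffices for both steps. The types and labels of included individuals have joint measure $\Gamma$. The group thus has mass $v$, and within it

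$$\mathbb E[Y_i(T_i)-Y_i(S_i)\mid S_i,A_i,T_i,B_i]=B_i-A_i .$$

All terms are integrable because $\mathbb E[\sup_d|Y_i(d)|]<\infty$. By (1), the group's average effect is $\rho/v$. This proves Proposition 3(i).

Under Assumption 2, we have $v=\phi$, $S_i=0$, $A_i\sim F_0$, and $(T_i,B_i)\sim G$. This proves Proposition 1. ∎

### A.3 Proof of Proposition 2

**Proof of part (i).** Sufficiency is Proposition 1. For necessity, suppose $f,g\in\mathcal R$ and $0<d<d'$ satisfy $f(0)>g(0)$, $f(d)\le g(d)$, and $f(d')>g(d')$. By continuity, $f-g$ has a zero in $(0,d]$, so we may assume $f(d)=g(d)$.

Let half the population have curve $g$ and move from $0$ to $d$. Let the other half have curve $f$ and move from $d$ to $d'$. Then

$$\mu=\tfrac12\delta_{(d',f(d'))}-\tfrac12\delta_{(0,g(0))},$$

where $\delta$ denotes a point mass. Assumptions 1 and 2 hold, $\omega$ is concentrated on $d'$, and $\beta_{recoded}=f(d')-g(0)$. This strictly exceeds both $f(d')-f(0)$ and $g(d')-g(0)$.

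**Proof of part (ii).** Suppose all differences are monotone and the dose inequalities hold. Apply Lemma 1 with the dose as the state. Relays start at zero, and their final doses have measure $\phi\omega$. Define

$$J=\sum_{j=1}^n\big(f_j(d_j)-f_j(d_{j-1})\big).$$

Lemma 1(a) gives $\int J\,d\Pi=\rho$.

The relation "$f-g$ is non-decreasing" is complete and transitive on $\mathcal R$. Each relay therefore has a member $h^+$ whose increments are all at least those of every other member, and a member $h^-$ whose increments are all at most those of every other member. Summing increments gives

$$h^-(d_n)-h^-(0)\le J\le h^+(d_n)-h^+(0).$$

The selection in A.2, with $J$ in place of $B-A$, yields the required assignment.

Conversely, suppose $f-g$ is not monotone. Put $\Delta(t)=f(t)-g(t)-f(0)+g(0)$. We claim that

$$\Delta(d)\,\big(\Delta(d')-\Delta(d)\big)<0\quad\text{for some }0<d<d'.$$

If not, then $\Delta(d)>0$ implies $\Delta(d')\ge\Delta(d)$ for all $d'>d$, and $\Delta(d)<0$ implies $\Delta(d')\le\Delta(d)$. So $\Delta$ cannot take both signs. It is non-decreasing if it is non-negative and non-increasing if it is non-positive, a contradiction.

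After exchanging $f$ and $g$ if necessary, $\Delta(d)>0$ and $\Delta(d)>\Delta(d')$. Let half the population have curve $f$ and move from $0$ to $d$. Let the other half have curve $g$ and move from $d$ to $d'$. The dose inequalities hold, $\omega$ is concentrated on $d'$, and

$$\beta_{recoded}=f(d)-f(0)+g(d')-g(d).$$

This exceeds $g(d')-g(0)$ by $\Delta(d)>0$, and it exceeds $f(d')-f(0)$ by $\Delta(d)-\Delta(d')>0$. ∎

### A.4 Proof of Proposition 3(ii)

Define signed measures on $[0,1]$ by

$$\nu_d(C)=\Pr(U_i\in C,\,D_i(1)=d)-\Pr(U_i\in C,\,D_i(0)=d).$$

Then $\sum_d\nu_d=0$. Each $q_d$ is a homeomorphism onto its image, so $v=\sum_d\nu_d^+([0,1])$ for every choice of the $q_d$.

Lipschitz functions are dense in $L^1(|\nu_d|)$. Approximating the indicator of the positive set of $\nu_d$ and truncating gives a Lipschitz function $\psi_d:[0,1]\to[0,1]$ with

$$\int\psi_d\,d\nu_d>\nu_d^+([0,1])-\frac{\eta}{\bar D+1}.$$

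Let $q_d(u)=\Lambda u+\psi_d(u)$, where $\Lambda$ exceeds all the Lipschitz constants. Each $q_d$ is strictly increasing, and $|q_t(u)-q_s(u)|\le1$. Since $\sum_d\nu_d=0$,

$$\rho=\sum_d\int q_d\,d\nu_d=\sum_d\int\psi_d\,d\nu_d>v-\eta. \qquad ∎$$

### A.5 Proof of Proposition 4

**Proof that (a) implies (b).** Say that a path $(D(0),\dots,D(K))$ has an *intensive move at step $k$* if $0<D(k-1)<D(k)$. Take an admissible population with no intensive moves before step $k$. We construct another with the same distribution of curves, the same $P_0,\dots,P_K$, and no intensive moves through step $k$.

Apply Lemma 1 to the instrument values $k-1$ and $k$, with the outcome in the state and the whole path in the type. By Assumption 2, almost every relay has $d_0=0$. Split member $j$'s path into a past $\alpha_j$, covering $z<k$, and a future $\gamma_j$, covering $z\ge k$. The past $\alpha_j$ takes values in $\{0,d_{j-1}\}$ and ends at $d_{j-1}$. The future $\gamma_j$ starts at $d_j$ and never falls below it. Say that a curve *fits* $\alpha_j$ or $\gamma_j$ if it agrees with $f_j$ at every dose in that segment.

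We give the $n$ members the $n$ paths

$$(\alpha_2,\gamma_1),\ \dots,\ (\alpha_n,\gamma_{n-1}),\ (\alpha_1,\gamma_n)$$

so that each member's curve fits both segments she receives. Suppose that $j-1$ of the first $j$ members have received the first $j-1$ paths, and that the remaining one has a curve $h$ fitting $\alpha_1$ and $\gamma_j$. This is true for $j=1$. If $j<n$, then $h(d_j)=f_j(d_j)=f_{j+1}(d_j)$, and there are two cases.

- If $h(0)=f_{j+1}(0)$, the two curves agree on $\{0,d_j\}$. Then $h$ fits $\alpha_{j+1}$ and receives $(\alpha_{j+1},\gamma_j)$. The remaining curve $f_{j+1}$ fits $\alpha_1$ and $\gamma_{j+1}$.
- Otherwise, no splitting implies that the two curves agree at all doses of at least $d_j$. Then $f_{j+1}$ fits $\gamma_j$ and receives $(\alpha_{j+1},\gamma_j)$. The remaining curve $h$ fits $\alpha_1$ and $\gamma_{j+1}$.

The member remaining at $j=n$ receives $(\alpha_1,\gamma_n)$.

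The new paths are non-decreasing and have no intensive move through step $k$. Each segment is used once, with its original outcomes, so the relay's contribution to every $P_z$ is unchanged. Now integrate the reassigned members over $\Pi$, and add the individuals who do not move at step $k$. By Lemma 1(a), the result is a population with the same distribution of curves and the same $P_z$. It is admissible, because Assumptions 1(i) and 2 depend only on the $P_z$.

After steps $k=1,\dots,K$, every path has the form $L\,1(z\ge E)$, with $E=K+1$ and $L=\bar D$ for those who are never treated. In the original population, draw $(E_i,L_i)$ from the final population's conditional distribution of $(E,L)$ given the curve. These hurdle choices generate every $P_z$.

**Proof that (b) implies (c).** For $K=1$, set $T_i=L_i1(E_i=1)$. Under the hurdle choices, $\mu$ is the measure of $(T_i,Y_i(T_i))$ on $\{T_i>0\}$ minus the measure of $(0,Y_i(0))$ on $\{T_i>0\}$. Hence $\Pr(T_i>0)=\phi$. Given $T_i>0$, we have $Y_i(0)\sim F_0$ and $(T_i,Y_i(T_i))\sim G$.

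**Proof that (c) implies (a).** Suppose $f(0)\ne g(0)$, $f(d)=g(d)$, and $f(d')\ne g(d')$ for some $f,g\in\mathcal R$ and $0<d<d'$. Use the two-type population from the proof of Proposition 2(i). There $\omega$ is concentrated on $d'$, $F_0$ is concentrated on $g(0)$, and $Y_{d'}^{d'}=f(d')$. Matching the untreated mean requires a group made up entirely of curve $g$. Matching the treated mean requires a group made up entirely of curve $f$. So (c) fails.

**Proof of the final claim.** With the same $f$ and $g$, give half the population curve $f$ and path $(0,d,d')$. Give the other half curve $g$ and path $(0,0,d)$. This population is admissible.

Hurdle choices with the same dose distributions must put probability one half on each of $(E,L)=(1,d)$ and $(E,L)=(2,d')$. Matching $\mathbb E[Y_i\mid Z_i=1]$ requires

$$\tfrac12f(d)+\tfrac12\mathbb E[Y_i(0)\mid E_i=2]=\tfrac12f(d)+\tfrac12g(0).$$

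Since $f(0)\ne g(0)$, everyone with $E_i=2$ has curve $g$. The implied mean outcome at $Z_i=2$ is then $\frac12f(d)+\frac12g(d')$. The observed mean is $\frac12g(d)+\frac12f(d')$. These differ, because $f(d)=g(d)$ and $f(d')\ne g(d')$. ∎
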